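# An Efficient Approximation Scheme for Minimum Makespan Scheduling with Low Rank Speeds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study makespan minimization on unrelated machines when the matrix of *speeds*, the reciprocals of the processing times, has low rank. Rank one is the case of related machines. Bhaskara, Krishnaswamy, Talwar and Wieder asked whether the approximation scheme for related machines extends to every constant rank. They measured the rank on the processing times, and there the answer is no unless P = NP.

We show that for speeds the answer is yes. We give a deterministic $(1+\varepsilon)$-approximation that runs in time $2^{2^{r\cdot \mathrm{poly}(1/\varepsilon)}}$ times a fixed polynomial, where $r$ is the ordinary rank of the speed matrix. It needs neither a bounded aspect ratio nor a non-negative factorization. Under the Exponential Time Hypothesis, the doubly exponential dependence on $r$ is necessary for every ratio below $3/2$.

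In the other direction, we show that processing times of non-negative rank four are as hard to approximate as arbitrary ones. By a theorem of Azar, Panigrahi and Vardi, they therefore admit no constant ratio below 2 under the Almost-Exponential Time Hypothesis. This answers a second question of Bhaskara et al.

## 1 Introduction

In the makespan problem on unrelated machines there are $n$ jobs and $m$ machines, and job $j$ takes time $p_{ij}$ on machine $i$. We look for an assignment that minimizes the largest load. Lenstra, Shmoys and Tardos [17] gave a 2-approximation and showed that every ratio below $3/2$ is NP-hard. Azar, Panigrahi and Vardi [2] recently proved that 2 is the best possible constant under the Almost-Exponential Time Hypothesis.

Related machines, where $p_{ij}=p_j/s_i$, are much easier. They admit a PTAS [12], and even an *efficient* PTAS (EPTAS), whose running time is a function of $\varepsilon$ times a fixed polynomial [13]. These are exactly the instances of rank one, and Bhaskara et al. [5] proposed the rank of $(p_{ij})$ as a way to interpolate between the two models. They asked whether every constant rank admits a PTAS, with a complexity that rises gradually with the rank. They then showed that rank four is already APX-hard.

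Related machines have a second matrix of rank one, namely the matrix of speeds $s_{ij}=1/p_{ij}$. Beyond rank one the two notions separate: the matrix $(i+j)$ has rank two, while $(1/(i+j))$ has full rank. We show that the rank of the speeds behaves in the way Bhaskara et al. asked about. We also show that the rank of the processing times gives no help at all once it reaches four.

### 1.1 Motivation

Speed matrices of low rank appear in several settings.

**Interchangeable Resources.** Suppose machine $i$ has $v_{id}$ units of resource $d$, such as cores or accelerators of some kind. Job $j$ progresses at rate $u_{jd}$ per unit. If it can use all resources at once, then $s_{ij}=\sum_{d\le D}u_{jd}v_{id}$, which has rank at most $D$. In the model of [5], a job needs each resource in turn, so times add instead of rates.

**Estimated Throughput.** Cluster schedulers predict how well a job performs on a server by low rank matrix completion [9]. The resulting factors may have negative entries, so it is the ordinary rank that is small.

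**Few Types.** If the machines fall into $r$ classes, each consisting of related machines, then the speeds have rank at most $r$. The same holds if the jobs fall into $r$ families whose members differ only in length. Low rank is far more general. For example, $s_{ij}=(i-j)^2$ has rank three, although each machine forbids a different job.

### 1.2 Problem Definition

An instance $I$ of $\mathsf{Speed}(r)$ is a non-negative rational matrix $S=(s_{ij})$ of rank at most $r$ over the reals, with no zero column. The processing times are $p_{ij}=1/s_{ij}\in(0,\infty]$, and the objective is the makespan. We write $|I|$ for the length of the input in bits.

Following [5], an instance of $\mathsf{LRS}(D)$ consists of non-negative vectors $\mathbf u_j,\mathbf v_i\in\mathbb Q^D$, with $p_{ij}=\mathbf u_j\cdot\mathbf v_i$.

The Exponential Time Hypothesis (ETH) implies that 3-SAT on $N$ variables has no $2^{o(N)}$ time algorithm. The weaker Almost-ETH states that for no $\delta>0$ does it have a $2^{O(N^{1-\delta})}$ time algorithm.

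### 1.3 Related Work

Bhaskara et al. [5] gave a quasi-polynomial approximation scheme for $\mathsf{LRS}(2)$, and a PTAS for $\mathsf{LRS}(D)$ when $D$ and the aspect ratio are bounded. They also proved hardness below $3/2$ for $D=7$. Chen, Ye and Zhang [8] brought this down to $D=4$. Chen et al. [7] showed that $D=3$ is APX-hard, and Maack, Pukrop and Rasmussen [19] reached $3/2$ there too.

The closest algorithmic result is the EPTAS of Jansen and Maack [14] for a constant number of classes of related machines. It follows a PTAS of Bonifaci and Wiese [6] for classes of identical machines, and on its special case it is faster than our algorithm. Epstein and Levin [11] gave an EPTAS for the $p$-norm of the loads on related machines. We know of no earlier approximation scheme for $\mathsf{Speed}(r)$ with $r\ge2$.

We borrow several ideas. From Jansen [13] and from [14] we take the use of a mixed integer program with few integer variables, with rounding errors absorbed by fast machines. Our exchange argument is a form of envy-cycle elimination [18]. Our volume argument is in the spirit of the determinant argument for barycentric spanners [1]. The rounding steps follow Beck and Fiala [4] and Shmoys and Tardos [20]. The rank four reduction combines the two-coordinate equality test of [5] with auxiliary machines of a standard kind (see e.g. [3]).

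### 1.4 Our Results

Our main result is an EPTAS for $\mathsf{Speed}(r)$ for every $r$, with the degree of the polynomial independent of both $r$ and $\varepsilon$ (Theorem 3.1). It also applies to the $p$-norm of the loads for every fixed $p\ge 1$. For fixed $\varepsilon$ it runs in time $2^{2^{O(r)}}|I|^{O(1)}$. Under ETH this cannot be improved to $2^{2^{o(r)}}|I|^{O(1)}$ for any $\varepsilon<1/2$ (Theorem 2.2).

For processing times, Bhaskara et al. asked for a ratio below 2 at constant rank. We show that any such ratio for $\mathsf{LRS}(4)$ carries over, with arbitrarily small loss, to all unrelated machines (Theorem 2.1). Under Almost-ETH, the approximation threshold of $\mathsf{LRS}(D)$ is therefore exactly 2 for every $D\ge4$.

Together these results classify the models in which the speed is a power mean of $D\ge4$ resource rates, for fixed $D$ (Corollary 4.1). A non-negative exponent gives an EPTAS. A negative exponent gives threshold 2 under Almost-ETH.

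Our algorithm does not apply to general instances of $\mathsf{LRS}(D)$, and we do not determine the threshold of $\mathsf{LRS}(3)$.

## 2 Hardness Results

### 2.1 Rank Four Processing Times Capture the General Problem

**THEOREM 2.1.** *Let $1\le\alpha<2$ and $\varepsilon>0$. If $\mathsf{LRS}(4)$ has a polynomial time $\alpha$-approximation, then makespan minimization on unrelated machines has a polynomial time $(\alpha+\varepsilon)$-approximation. Consequently, under Almost-ETH, $\mathsf{LRS}(4)$ has no polynomial time approximation with a constant ratio below 2.*

*Proof.* Under Almost-ETH, unrelated machines admit no polynomial time approximation with a constant ratio below 2 [2, Theorem 1]. So it suffices to prove the first claim.

Fix $\delta\in(0,1/4]$ with $\alpha(1+\delta)^2<\min(2,\alpha+\varepsilon)$. Take an arbitrary instance with machines $1,\dots,m$ and jobs $1,\dots,n$. After guessing the optimum and scaling, we may assume that it lies in $[1/(1+\delta),1]$. Call a pair $(i,j)$ *usable* if $p_{ij}\le1$. Let $N=\lceil n/\delta\rceil\ge4$, and give the pair $(i,j)$ the number $k=i(n+1)+j$.

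**Machines.** There is a *main machine* for every $i$ and a *side machine* for every usable pair $(i,j)$. Their vectors are, respectively,
$$\big(N^{-(i+1)(n+1)},\,N^{i(n+1)},\,1,\,0\big)\qquad\text{and}\qquad\big(N^{-k},\,N^{k},\,N^{-j},\,N^{j}\big).$$

**Jobs.** There is a *selector* for every $j$ and an *edge job* for every usable pair $(i,j)$. Their vectors are, respectively,
$$\big(0,\,0,\,\tfrac12N^{j},\,\tfrac12N^{-j}\big)\qquad\text{and}\qquad\big(\tfrac12N^{k},\,\tfrac12N^{-k},\,p_{ij},\,0\big).$$

**Processing Times.** Selector $j$ takes time 1 on each side machine $(i,j)$. On any other machine, one of the last two coordinates contributes at least $N/2\ge2$.

Edge job $(i,j)$ takes time in $[1,1+1/N]$ on side machine $(i,j)$, and time in $[p_{ij},p_{ij}+1/N]$ on main machine $i$. On any other machine, one of the first two coordinates contributes at least $N/2\ge2$.

**Completeness.** Take a schedule of the original instance with makespan at most 1. If it puts $j$ on $i$, put selector $j$ on side machine $(i,j)$ and edge job $(i,j)$ on main machine $i$. Put every other edge job on its own side machine. The makespan is at most $1+n/N\le1+\delta$.

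**Soundness.** The assumed algorithm returns a schedule of makespan $T\le\alpha(1+\delta)<2$. Each selector $j$ must be on some side machine $(i,j)$. Edge job $(i,j)$ does not fit beside it, so it is on main machine $i$. Assigning $j$ to this $i$ gives a schedule of the original instance with makespan at most $T$. This is at most $\alpha(1+\delta)^2$ times the optimum. ∎

### 2.2 Factor 3/2 Hardness for Speeds of Logarithmic Rank

**THEOREM 2.2.** *It is NP-hard to approximate the makespan within any factor below $3/2$, even when the speed matrix has non-negative rank $O(\log m)$. Under ETH, no such approximation for $\mathsf{Speed}(r)$ runs in time $2^{2^{o(r)}}|I|^{O(1)}$.*

*Proof.* Suppose each job has a size $p_j\in\{1,2\}$ and is allowed on at most two machines. It is NP-hard to distinguish makespan at most 2 from makespan at least 3 on such instances [10].

Let $k=\lceil\log_2m\rceil$ and $Q=2^{12}$. A word in $[Q]^k$ agrees in more than $k/6$ positions with at most $2^kQ^{5k/6}=Q^k/2^k$ words. A greedy search therefore finds, in polynomial time, one word per machine such that any two agree in at most $k/6$ positions.

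We use one coordinate for each pair of a position and a symbol. Let $\mathbf v_i$ be the indicator vector of the $k$ pairs in the word of machine $i$. Let $\mathbf u_j$ equal $1/(kp_j)$ on the pairs that occur in the word of a machine allowed for $j$, and 0 elsewhere. Set $s_{ij}=\mathbf u_j\cdot\mathbf v_i$.

An allowed machine has $s_{ij}=1/p_j$, and any other machine has $s_{ij}\le1/3$. So the schedules of makespan less than 3 are unchanged, and the non-negative rank is at most $Qk=O(\log m)$.

A formula on $N$ variables thus gives an instance of polynomial size and rank $O(\log N)$. An algorithm with the stated running time would decide it in time $2^{N^{o(1)}}$. ∎

## 3 Algorithmic Results

**THEOREM 3.1.** *There is a deterministic algorithm that, given $\varepsilon>0$ and an instance $I$ of $\mathsf{Speed}(r)$, finds a $(1+\varepsilon)$-approximation to the minimum makespan in time*
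$$2^{2^{r\cdot\mathrm{poly}(1/\varepsilon)}}\cdot|I|^{O(1)}.$$
*The exponent of $|I|$ is an absolute constant. For every fixed $p\ge1$, the same holds for minimizing the $p$-norm of the machine loads.*

This section develops the tools, and Section 4 assembles them. We assume throughout that $1/\varepsilon$ is an integer and is at least 4.

Let $q_j=\min_ip_{ij}$ be the time of job $j$ on its fastest machine. The *depth* of a pair $(i,j)$ with $s_{ij}>0$ is $\lceil\log_2(p_{ij}/q_j)\rceil$.

**Algorithm Idea.** A unit of time spent at depth $\ell$ can be moved to the fastest machines at a cost below $2^{1-\ell}$. So rounding errors at large depth are cheap, provided there are few of them. If we cluster similar machines, we expect a bounded error per cluster. But a direct clustering that is accurate enough for depth $\ell$ has up to roughly $2^{r\ell}$ clusters, which is too many.

The main point is that the clustering need only be accurate for pairs that the schedule uses. We let machines trade work until no cycle of trades speeds it up. After that, a number of clusters *linear* in $\ell$ suffices. Since $\sum_\ell \ell\,2^{-\ell}$ converges, all errors beyond a constant depth are negligible. The remaining depths are handled with a constant number of integer variables.

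### 3.1 Pooling the Rows

Normalize the rows of $S$ by setting $\mathbf a_i=(q_js_{ij})_j\in[0,1]^n$. A pair $(i,j)$ has depth at most $\ell$ exactly when $a_{ij}\ge2^{-\ell}$. Let $V$ be the span of these vectors. Our bounds increase with $r$, so we may assume that $\dim V=r$.

For a positive vector $\mathbf t\in\mathbb R^n$, define the norm $\|\mathbf x\|_{\mathbf t}=\max_j|x_j|/t_j$. We use the standard packing bound: in any norm on $V$, a ball of radius $b$ contains at most $(1+2b/\delta)^r$ points at pairwise distance more than $\delta$.

Fix an integer $\ell\ge1$ and put $\eta=\varepsilon/4$. Greedily choose a maximal set $R_\ell$ of normalized rows at pairwise distance more than $\eta2^{-\ell-1}$ in $\|\cdot\|_\infty$. Every $\mathbf a_i$ is within that distance of a member of $R_\ell$, which we call its *representative*. Moreover,
$$|R_\ell|\le(1+2^{\ell+2}/\eta)^r.$$

**Definition 1. (Lists and pools)** *An $\ell$-list is a sequence $\mathbf c_1,\mathbf c_2,\dots$ of members of $R_\ell$. Let $\mathbf t_k$ be the coordinatewise maximum of $2^{-\ell}\mathbf 1,\mathbf c_1,\dots,\mathbf c_k$. We say that $\mathbf c_k$ **covers** row $i$ if $\|\mathbf a_i-\mathbf c_k\|_{\mathbf t_k}\le\eta$. A list that covers all rows partitions them into **pools**, according to the first member that covers each row.*

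Any order of the rows gives a *greedy list*. We scan the rows, and whenever the current row is not yet covered we append its representative. The representative covers that row, because $\mathbf t_k\ge2^{-\ell}\mathbf 1$.

**LEMMA 3.1.** *For every order of the rows, the greedy list has length at most $N_\ell:=\ell\,(264/\varepsilon)^r$.*

*Proof.* Let $k<k'$. The row for which $\mathbf c_{k'}$ was appended is not covered by $\mathbf c_k$, and it is within $\eta/2$ of $\mathbf c_{k'}$ in $\|\cdot\|_{\mathbf t_k}$. Hence
$$\|\mathbf c_{k'}-\mathbf c_k\|_{\mathbf t_k}>\eta/2.\tag{3.1}$$

Cut the list into consecutive *phases*. A phase that starts at $\mathbf c_k$ continues as long as its members have norm at most 2 in $\|\cdot\|_{\mathbf t_k}$. This norm is at least as large as all later ones. So by (3.1), the members of the phase are at pairwise distance more than $\eta/2$ in it. A phase therefore has at most $(1+8/\eta)^r\le(33/\varepsilon)^r$ members.

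To count the phases, let $B_k\subseteq V$ be the unit ball of $\|\cdot\|_{\mathbf t_k}$. Suppose consecutive phases start at $k$ and $k'$. The convex set $B_{k'}$ contains $B_k$ and $\mathbf c_{k'}$, so it contains $\frac34\mathbf c_{k'}+\frac14B_k$. Since $\|\mathbf c_{k'}\|_{\mathbf t_k}>2$, this last set is disjoint from $B_k$. Thus
$$\operatorname{vol}(B_{k'})\ge(1+4^{-r})\operatorname{vol}(B_k).$$

Every $B_k$ lies between $2^{-\ell}B$ and $B$, where $B$ is the unit ball of $\|\cdot\|_\infty$ in $V$. The volume can thus grow by a factor of at most $2^{r\ell}$ in total. As $\log_2(1+4^{-r})\ge4^{-r}$, there are at most $1+r\ell4^r\le\ell\,8^r$ phases. ∎

A *request* $e=(i_e,j_e,\tau_e)$ asks for $\tau_e>0$ units of time on row $i_e$ for job $j_e$. Its depth is that of $(i_e,j_e)$. The next lemma moves requests so that each can be served anywhere in its new pool.

**LEMMA 3.2. (Pooling)** *Given requests of depth at most $\ell$, we can find in polynomial time an $\ell$-list of length at most $N_\ell$ that covers all rows, and numbers $f_{ei}\ge0$, with the following properties.*

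*(a) For every request $e$, $\sum_if_{ei}=\tau_e$. For every row $i$, $\sum_ef_{ei}=\sum_{e:\,i_e=i}\tau_e$.*

*(b) If $f_{ei}>0$, then every row $i'$ in the pool of $i$ has $s_{i'j_e}\ge(1-\varepsilon)s_{i_ej_e}$.*

*Proof.* Maximize $\sum_{e,i}f_{ei}s_{ij_e}$ subject to (a), allowing $f_{ei}>0$ only when $s_{ij_e}\ge s_{i_ej_e}$. This linear program is feasible, since every request may stay where it is.

Given an optimal $f$, draw an arc $i\to i'$ if some $e$ has $f_{ei}>0$ and $s_{i'j_e}>s_{ij_e}$. Suppose there were a directed cycle. Along each of its arcs we could move the same small amount of the corresponding request. This would preserve all constraints and increase the objective. So the graph is acyclic. Order the rows so that all arcs point forward, and take the greedy list. Lemma 3.1 bounds its length.

For (b), let $f_{ei}>0$ and $j=j_e$, so that $a_{ij}\ge a_{i_ej}\ge2^{-\ell}$. Let $\mathbf c_k$ be the first member that covers $i$. Then $\mathbf c_1,\dots,\mathbf c_k$ are representatives of rows that come no later than $i$. No arc leads from $i$ to such a row, so each of these rows has $j$-th coordinate at most $a_{ij}$. Therefore
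$$t_{kj}\le a_{ij}+\eta2^{-\ell-1}\le2a_{ij}.$$
If $i'$ is in the same pool, then $\mathbf c_k$ covers both $i$ and $i'$, and
$$a_{i'j}\ge a_{ij}-2\eta\,t_{kj}\ge(1-\varepsilon)a_{ij}\ge(1-\varepsilon)a_{i_ej}.$$
Dividing by $q_j$ gives (b). ∎

### 3.2 Two Rounding Lemmas

The first lemma is the Beck–Fiala argument [4], adapted to preserve some sums exactly.

**LEMMA 3.3.** *Consider a bipartite multigraph with edge set $E$, edge costs, and at most $Z$ vertices on its right side. Let $x\in[0,1]^E$ have an integer sum at every vertex. Let $A$ be a non-negative matrix whose columns are indexed by $E$ and have sum at most 2. In polynomial time we can find $\bar x\in\{0,1\}^E$ with the same vertex sums, no larger cost, and $\|A\bar x-Ax\|_\infty\le4Z$.*

*Proof.* Let $F\ne\emptyset$ be the current set of fractional edges. A vertex that meets $F$ meets at least two of its edges. So $F$ meets at most $|F|/2$ left vertices, and $b\le\min(Z,|F|/2)$ right vertices. The vertex sums have a linear dependence, because the graph is bipartite. Hence the vectors supported on $F$ with zero sum at every vertex form a space of dimension at least
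$$|F|/2-b+1\ \ge\ |F|/(2b)\ \ge\ |F|/(2Z).$$

Call a row of $A$ *heavy* if its entries in the columns $F$ sum to more than $4Z$. Fewer than $|F|/(2Z)$ rows are heavy, so the space contains a nonzero vector orthogonal to all of them. Move along it, in a direction that does not increase the cost, until another coordinate becomes integral. Repeat until $F$ is empty.

A coordinate of $Ax$ does not change while its row is heavy. Afterwards it changes by at most $4Z$ in total. ∎

The second lemma is the rounding procedure of [20, Section 2].

**LEMMA 3.4. (Shmoys, Tardos)** *Suppose each job $j$ is split among containers, with fraction $x_{kj}$ in container $k$, where it has size $p_{kj}$. In polynomial time we can assign each job to a container with $x_{kj}>0$ so that container $k$ receives at most $\lceil\sum_jx_{kj}\rceil$ jobs, of total size at most $\sum_jp_{kj}x_{kj}+\max\{p_{kj}:x_{kj}>0\}$.*

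## 4 The General Speed(r) Problem

To treat both objectives at once, we let each machine choose among several *modes*. The rows of $S$ are now the modes, and $q_j$ is the minimum over all of them. Each mode $i$ belongs to one machine and has a cost $b_i$. A *selection* picks one mode per machine. For the makespan, each machine has a single mode.

**THEOREM 4.1.** *Suppose $S$ has rank at most $r$, and some selection of cost $b^*$ admits a schedule of makespan at most 1. In time $2^{2^{r\cdot\mathrm{poly}(1/\varepsilon)}}|I|^{O(1)}$ we can find*

- *a selection of cost at most $b^*$,*
- *a set $J_0$ of jobs with $\sum_{j\in J_0}q_j\le2\varepsilon$, and*
- *a schedule of all other jobs on the selected modes, with makespan at most $1+7\varepsilon$.*

**Notation.** Let $H=\{\varepsilon,\varepsilon+\varepsilon^2,\varepsilon+2\varepsilon^2,\dots,1\}$ be the set of *labels*. A job of processing time $p\le h$ may run under label $h$. Its *charge* is then
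$$\chi_h(p)=\begin{cases}p&\text{if }h=\varepsilon,\\ h&\text{if }h>\varepsilon.\end{cases}$$

A *configuration* $C$ specifies a *shared time* $C^{\mathrm s}_h$ and a *private time* $C^{\mathrm p}_h$ for each label $h$. Both are non-negative integer multiples of $h$, and all these times sum to at most $1+3\varepsilon$. The number $K$ of configurations is $2^{\mathrm{poly}(1/\varepsilon)}$.

Let $L$ be the least positive integer such that, with $Z:=K\,N_L^{|H|}$,
$$4Z\,|H|\sum_{\ell>L}N_\ell\,2^{1-\ell}\le\varepsilon.\tag{4.1}$$
The left side equals $8K|H|\,L^{|H|}(L+2)\,(264/\varepsilon)^{r(|H|+1)}\,2^{-L}$. Hence $L\le r\cdot\mathrm{poly}(1/\varepsilon)$, $Z\le 2^{r\cdot\mathrm{poly}(1/\varepsilon)}$, and $2^{-L}\le\varepsilon$. A pair $(i,j)$ is *shallow* if its depth is at most $L$, and *deep* otherwise.

**Outline of the algorithm.**

1. For each label, guess an $L$-list of length at most $N_L$ that covers all modes. Take the common refinement of the resulting partitions, and call its parts *groups*. There are at most $N_L^{|H|}$ groups.
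2. For each guess, solve the mixed integer program of Section 4.1. Keep the cheapest solution.
3. Round this solution as in Section 4.2.

### 4.1 The Mixed Integer Program

For a group $G$, put $p_{Gj}=(1-\varepsilon)\max_{i\in G}p_{ij}$. The program has the following non-negative variables.

- $x_{iC}$ indicates that mode $i$ is selected with configuration $C$.
- $\nu_{GC}$ counts the selected modes of $G$ with configuration $C$.
- $y_{Gjh}$ is the fraction of job $j$ in the shared time of $G$ under label $h$. It exists only if $p_{Gj}\le h$.
- $z_{ijh}$ is the fraction of job $j$ in the private time of $i$ under label $h$. It exists only if $p_{ij}\le h$ and $(i,j)$ is deep.

Only the variables $\nu_{GC}$ must be integers, and there are at most $Z$ of them. We minimize $\sum_{i,C}b_ix_{iC}$ subject to

$$\sum_{i\text{ a mode of }k}\ \sum_Cx_{iC}=1\qquad\text{for every machine }k,\tag{4.2}$$
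$$\sum_{i\in G}x_{iC}=\nu_{GC}\qquad\text{for all }G,C,\tag{4.3}$$
$$\sum_{G,h}y_{Gjh}+\sum_{i,h}z_{ijh}=1\qquad\text{for every job }j,\tag{4.4}$$
$$\sum_j\chi_h(p_{Gj})\,y_{Gjh}\le\sum_CC^{\mathrm s}_h\,\nu_{GC}\qquad\text{for all }G,h,\tag{4.5}$$
$$\sum_j\chi_h(p_{ij})\,z_{ijh}\le\sum_CC^{\mathrm p}_h\,x_{iC}\qquad\text{for all }i,h.\tag{4.6}$$

**LEMMA 4.1.** *For some guess, the program has a solution of cost $b^*$.*

*Proof.* Take the selection and schedule assumed in Theorem 4.1. Let $i(j)$ be the mode of job $j$, and let $h(j)$ be the smallest label that is at least $p_{i(j)j}$. The charge $\tau_j=\chi_{h(j)}(p_{i(j)j})$ is at most $(1+\varepsilon)p_{i(j)j}$.

On each selected mode, let $C^{\mathrm s}_h$ be the total charge of its shallow jobs with label $h$. Let $C^{\mathrm p}_h$ be that of its deep jobs with label $h$. Round the two totals for label $\varepsilon$ up to multiples of $\varepsilon$. The sum is at most $1+3\varepsilon$, so this is a configuration. It defines integral $x$ and $\nu$ of cost $b^*$ that satisfy (4.2) and (4.3). For each deep job set $z_{i(j)\,j\,h(j)}=1$. This satisfies (4.6).

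Now fix a label $h$. Apply Lemma 3.2, with $\ell=L$, to the requests $(i(j),j,\tau_j)$ of the shallow jobs with this label. The resulting list is our guess for $h$. For these jobs set
$$y_{Gjh}=\frac1{\tau_j}\sum_{i\in G}f_{ji}.$$
Each group lies inside one pool of this list. So if $y_{Gjh}>0$, property (b) gives $p_{Gj}\le p_{i(j)j}\le h$. The variable therefore exists, and $\chi_h(p_{Gj})\le\tau_j$. The two equations of property (a) now give (4.4) and (4.5). ∎

### 4.2 Rounding the Solution

**LEMMA 4.2.** *From any solution of the program we can compute, in polynomial time, a selection of no larger cost, together with a set $J_0$ and a schedule as in Theorem 4.1.*

*Proof.*

**Step 1. Pooling the private time.** Fix a label $h$ and a depth $\ell>L$. Each positive $z_{ijh}$ of depth $\ell$ gives a request $(i,\,j,\,\chi_h(p_{ij})z_{ijh})$. Apply Lemma 3.2 to these requests, separately for each of the polynomially many pairs $(h,\ell)$ that occur.

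Let $T_{ih\ell}$ be the total time that these requests ask of mode $i$. By property (a), the time sent to a pool $P$ is $\sum_{i\in P}T_{ih\ell}$. We call this the *demand* of $(h,\ell,P)$. Define
$$\beta_{ih\ell}=\frac{T_{ih\ell}}{\sum_CC^{\mathrm p}_hx_{iC}},$$
with $0/0=0$. By (4.6), $\sum_\ell\beta_{ih\ell}\le1$. If mode $i$ is selected with configuration $C$, it will offer $\beta_{ih\ell}C^{\mathrm p}_h$ units of time to its pool for $(h,\ell)$.

**Step 2. Choosing modes and configurations.** Let $A$ have a row for each triple $(h,\ell,P)$ and a column for each pair $(i,C)$. The entry is $\beta_{ih\ell}C^{\mathrm p}_h$ if $i\in P$, and 0 otherwise. Each column sums to at most $\sum_hC^{\mathrm p}_h\le2$, and $Ax$ is the vector of demands.

View $(i,C)$ as an edge of cost $b_i$. It joins the machine of $i$, on the left, to the vertex $(G,C)$ with $i\in G$, on the right. By (4.2) and (4.3), Lemma 3.3 applies. It yields a selection of no larger cost, and a configuration $C(i)$ for each selected mode. All counts $\nu_{GC}$ are preserved, and each triple is offered at least its demand minus $4Z$.

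**Step 3. Placing the jobs fractionally.** Since the counts are preserved, the shared time of each group under each label is unchanged. Spread $y_{Gjh}$ over the selected modes of $G$ in proportion to $C(i)^{\mathrm s}_h$. These parts keep the charge $\chi_h(p_{Gj})$. By (4.5) they fit in the shared time.

For each triple $(h,\ell,P)$, serve as much of its demand as possible from the time offered, in any order. One unit of time of a request $(i,j,\cdot)$ stands for a fraction $1/\chi_h(p_{ij})$ of job $j$, and this part keeps the charge $\chi_h(p_{ij})$. Parts that are not served are *left over*.

Two facts hold for each selected mode $i$ and label $h$.

- A part placed there has a charge $\chi\le h$, with equality if $h>\varepsilon$, and its job satisfies $p_{ij}\le\chi/(1-\varepsilon)$. For shared parts this follows from the definition of $p_{Gj}$. For private parts it is property (b).
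- The sum of fraction times charge over these parts is at most $C(i)_h:=C(i)^{\mathrm s}_h+C(i)^{\mathrm p}_h$.

Give a leftover part of job $j$ the size $q_j$. An unserved unit of time from a request $(i,j,\cdot)$ of depth $\ell$ contributes
$$q_j/\chi_h(p_{ij})\le q_j/p_{ij}<2^{1-\ell}$$
to the total leftover size. Each triple leaves at most $4Z$ units unserved, and each $(h,\ell)$ has at most $N_\ell$ pools. By (4.1), the total leftover size is at most $\varepsilon$. Also, a job with a leftover part belongs to a deep pair with $p_{ij}\le1$, so $q_j<2^{-L}\le\varepsilon$.

**Step 4. Making the jobs integral.** By (4.4), the parts of each job sum to 1. Apply Lemma 3.4 with one container for each selected mode $i$ and label $h$, where jobs have size $p_{ij}$. Use one more container for the leftover parts. It receives a set $J_0$ with $\sum_{j\in J_0}q_j\le2\varepsilon$.

For $h>\varepsilon$, the number $C(i)_h/h$ is an integer. So container $(i,h)$ receives at most that many jobs, and its load is at most $C(i)_h/(1-\varepsilon)$. Container $(i,\varepsilon)$ has load at most $(C(i)_\varepsilon+\varepsilon)/(1-\varepsilon)$. The load of mode $i$ is therefore at most
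$$\frac{1+4\varepsilon}{1-\varepsilon}\le1+7\varepsilon. \qquad ∎$$

**Running time.** There are at most $(|R_L|+1)^{N_L|H|}$ guesses. A mixed integer program with $Z$ integer variables can be solved in time $Z^{O(Z)}$ times a fixed polynomial in its size [15, 16]. Both factors are at most $2^{2^{r\cdot\mathrm{poly}(1/\varepsilon)}}$. Together with Lemmas 4.1 and 4.2, this proves Theorem 4.1.

### 4.3 Proof of Theorem 3.1

For either objective, the largest load of an optimal schedule lies between $\max_jq_j$ and $\sum_jq_j$. So we can guess it within a factor $1+\varepsilon$, and return the best schedule found over all guesses. After scaling, this load lies in $[1/(1+\varepsilon),1]$.

**Makespan.** Apply Theorem 4.1 with one mode per machine, and put each job of $J_0$ on its fastest machine. The makespan is at most $1+9\varepsilon$.

**The $p$-norm.** Give machine $i$ a mode for each $\lambda\in\{\varepsilon/m,2\varepsilon/m,\dots,1\}$. This mode has speeds $(\lambda s_{ij})_j$. Its cost is $\lambda^p$, rounded up to a rational within a factor $1+\varepsilon$. Neither the rank nor the numbers $q_j$ change. A set of jobs takes time at most 1 in this mode exactly when it takes time at most $\lambda$ on machine $i$.

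Let OPT be the optimal norm, so that $\mathrm{OPT}\ge1/2$. Rounding the optimal loads up gives a selection that admits makespan 1 and has $\|\lambda\|_p\le\mathrm{OPT}+\varepsilon$. Theorem 4.1 then returns a selection with $\|\lambda\|_p\le(1+\varepsilon)(\mathrm{OPT}+\varepsilon)$, and loads at most $(1+7\varepsilon)\lambda_i$. Putting each job of $J_0$ on its fastest machine adds at most $2\varepsilon$ to the norm.

In both cases the ratio is $1+O(\varepsilon)$, and rescaling $\varepsilon$ completes the proof. ∎

### 4.4 Special Case: Interchangeable Resources

Let jobs and machines have positive vectors $\mathbf u_j,\mathbf v_i\in\mathbb Q^D$, and let
$$s_{ij}=\varphi(u_{j1}v_{i1},\dots,u_{jD}v_{iD})$$
for a fixed function $\varphi$. Call $\varphi$ *interchangeable* if it is continuous on $\mathbb R^D_{\ge0}$, homogeneous of degree one, and positive except at the origin. The last condition says that any one resource is enough to make progress. An example is $\varphi=\max$, where each job uses the resource that suits it best.

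Such a matrix may have full rank. However, it is always close to a matrix of bounded rank once we allow coefficients of both signs.

**LEMMA 4.3.** *Let $\varphi$ be interchangeable and $\varepsilon>0$. There are finitely many rational probability vectors $\alpha_1,\dots,\alpha_R$ and rational numbers $c_1,\dots,c_R$ such that*
$$\Big|\varphi(\mathbf x)-\sum_kc_k\,\mathbf x^{\alpha_k}\Big|\le\varepsilon\,\varphi(\mathbf x)\qquad\text{for all }\mathbf x\ge0,$$
*where $\mathbf x^\alpha=\prod_{d:\,\alpha_d>0}x_d^{\alpha_d}$.*

*Proof.* All these functions are homogeneous of degree one, and $\varphi$ has a positive minimum on the probability simplex $\Delta$. So it suffices to show that the functions $\mathbf x^\alpha$ span a dense subspace of $C(\Delta)$. If they do not, then by the Hahn–Banach and Riesz theorems some nonzero finite signed measure $\mu$ on $\Delta$ integrates all of them to zero.

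Let $\Delta_U$ be the set of points of $\Delta$ with support exactly $U$. Choose a maximal $U$ such that $\mu$ restricted to $\Delta_U$ is nonzero. For $\alpha$ with support $U$, the function $\mathbf x^\alpha$ vanishes unless the support of $\mathbf x$ contains $U$. By maximality, $\int_{\Delta_U}\mathbf x^\alpha\,d\mu=0$. If $|U|=1$, this is already a contradiction.

Otherwise fix $d_0\in U$, and parametrize $\Delta_U$ by $y_d=\ln(x_d/x_{d_0})$ for $d\in U\setminus\{d_0\}$. Then $\mathbf x^\alpha=x_{d_0}\exp(\sum_d\alpha_dy_d)$. The Laplace transform of the measure $x_{d_0}\mu$ on $\Delta_U$ thus converges absolutely on an open set of exponents. It vanishes at the rational points of that set, and by continuity on all of it. By uniqueness of Laplace transforms the measure is zero. Since $x_{d_0}>0$ on $\Delta_U$, this contradicts the choice of $U$. ∎

**THEOREM 4.2.** *For every fixed interchangeable $\varphi$ and every $\varepsilon>0$, the minimum makespan can be approximated within $1+\varepsilon$ in time $f(\varphi,\varepsilon)\,|I|^{O(1)}$.*

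*Proof.* Apply Lemma 4.3. The matrix with entries $\sum_kc_k\,\mathbf u_j^{\alpha_k}\mathbf v_i^{\alpha_k}$ has rank at most $R$, and it is entrywise within a factor $1\pm\varepsilon$ of $S$.

Each $\mathbf x^{\alpha_k}$ is at most $\max_dx_d$, which is at most a constant times $\varphi(\mathbf x)$. So we can round the factors $\mathbf u_j^{\alpha_k}$ and $\mathbf v_i^{\alpha_k}$ to rationals, with a relative precision that depends only on $\varphi$ and $\varepsilon$, and stay within $1\pm2\varepsilon$ of $S$. The rank is still at most $R$. Apply Theorem 3.1 to this matrix and rescale $\varepsilon$. ∎

Finally, consider the power means $M_\rho(\mathbf x)=(\frac1D\sum_dx_d^\rho)^{1/\rho}$, defined by limits for $\rho\in\{-\infty,0,\infty\}$. Up to scaling and inverting the entries, $\rho=-1$ is $\mathsf{LRS}(D)$. The case $\rho=-\infty$ is the variant in [5] with a maximum in place of the sum.

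**COROLLARY 4.1.** *Fix $D$ and $\rho\in[-\infty,\infty]$, and let $\varphi=M_\rho$. If $\rho\ge0$, makespan minimization has an EPTAS. If $\rho<0$ and $D\ge4$, then under Almost-ETH it has no polynomial time approximation with a constant ratio below 2.*

*Proof.* For $\rho>0$ the function $M_\rho$ is interchangeable. For $\rho=0$ the machines are related.

For $\rho<0$, put $\kappa=-\rho$ and invert all entries of the vectors. Up to a common factor, $p_{ij}$ is then $\|(u_{jd}v_{id})_d\|_\kappa$. We use the vectors of Theorem 2.1 with three changes.

- Replace $\frac12$ by a rational $\gamma$ with $1\le2^{1/\kappa}\gamma\le1+\delta/2$.
- Replace the zeros, and fill any further coordinates, with a positive number so small that every product containing it is at most $1/N$.
- Take $N$ to be a sufficiently large polynomial in $n/\delta$.

Consider a job on one of its intended machines. On a side machine, two of the products equal $\gamma$. On a main machine, one product equals the original $p_{ij}$. All other products are $O(1/N)$. So the times lie in $[1,1+\delta]$ and $[p_{ij},p_{ij}+\delta/n]$ respectively. On any other machine some product is at least $\gamma N\ge2$. The completeness and soundness arguments of Theorem 2.1 use only these bounds. ∎

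## 5 Open Problems

For processing times, rank three remains unresolved here. Ratios below $3/2$ are NP-hard [19], and our reduction uses all four of its coordinates. Does $\mathsf{LRS}(3)$ admit a constant ratio below 2?

For speeds, our dependence on the rank is optimal under ETH, up to the constant in the top exponent. Our dependence on $1/\varepsilon$ is also doubly exponential, whereas it is singly exponential for related machines [13]. Can that be matched at every fixed rank? It would also be interesting to know whether Lemma 3.2 leads to an approximation scheme for weighted completion time with low rank speeds.
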